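# On the Hardness of Distributed Quantization for Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Hanna, Ezzeldin, Sadjadpour, Fragouli and Diggavi that four versions of distributed quantizer design for classification are NP-hard and hard to approximate. We give a short proof based on two datasets whose optimal number of quantization levels can be read off exactly. It yields NP-hardness of all four problems and the claimed $N^{1-\epsilon}$ inapproximability of the first two, where $N$ is the number of training points. A padding step treats constant error thresholds. The theorem is not correct in its entirety as printed. In particular, the two problems claimed to be hard within $N^{1/2-\epsilon}$ admit a $5N^{1/3}$-approximation. We prove every clause that holds, refute the others by algorithms, and show that the factor $N^{1/2-\epsilon}$ is valid for the number of levels saved.

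## I. Introduction

When sensors report features to a remote classifier over rate-limited links, their quantizers need only preserve the class label. It is then natural to ask for the fewest quantization levels that keep the training error below a threshold $p_e$. Hanna et al. [1] formalized four versions of this question, (P1′)–(P4′), recalled in Section III. Their Theorem 1 asserts, for a fixed $p_e\in[0,1]$, that all four are NP-hard and hard to approximate. Their reductions treat the *zero-error* case, in which no training point may be misclassified.

In this work we give a simpler proof and determine how much of the statement is true. Table I gives the outcome. The clauses that we do not prove are exactly those that we refute.

| Clause of [1, Theorem 1] | Zero error | Constant $0<p_e<1/2$ |
|---|---|---|
| (P1′)–(P4′) are NP-hard | proved | proved |
| (P1′) is hard within $O(N^{1-\epsilon})$ for all $\epsilon>0$ | proved | proved |
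| (P2′) is hard within $O(N^{1-\epsilon})$ for all $\epsilon>0$ | proved | refuted |
| (P3′), (P4′) are conditionally hard within $O(N^{1/2-\epsilon})$ for all $\epsilon>0$ | refuted; proved for levels saved | refuted; proved for levels saved |

*Table I. "Refuted" means that a polynomial-time algorithm achieves the ratio for some $\epsilon>0$. For $p_e=0$ and $p_e\ge 1/2$, all four problems are trivial.*

**Contributions.**

- For (P1′) and (P2′), one dataset gives both NP-hardness and inapproximability, with no incidence matrices. It also closes a gap in [1], whose dataset supports only the exponent $1/2-\epsilon$.
- For (P3′) and (P4′), we use points on the two axes and one pair of points per non-edge of a graph. One paragraph replaces the six-point gadget, the eight structural properties and the separate case of isolated vertices in [1].
- We pass from zero error to constant thresholds by adding pairs of oppositely labeled points.
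- We give the two approximation algorithms behind the refutations. The hardness proof does not depend on them.

**Paper Organization.** Section II discusses earlier work, Section III defines the problems, Section IV states the results, and Section V concludes. Appendix A contains the whole hardness proof, and Appendix B the algorithms.

## II. Related Work

**Distributed quantization.** The closest work is [1], and we know of no other proof of its theorem. We keep its two starting problems, coloring and balanced biclique. We also keep its idea of representing an edge by opposite labels in one row, and its passage from (P3′) to (P4′). We use none of its lemmas.

**Optimal discretization.** Separating two planar point sets by the fewest axis-parallel lines is NP-hard [2] and 2-approximable [3]; see [4], [5] for exact algorithms. That problem counts all lines together and allows no errors, whereas (P3′) bounds each direction and allows errors. At zero error, [3] already implies a 4-approximation for (P3′). Our algorithm covers every threshold.

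**Array partitioning.** Grigni and Manne [6] proved that balancing the load of an array by grid cuts is NP-complete. Our second dataset adapts their layout, in which border entries force some cuts and diagonal pairs constrain the rest. The dynamic programming in Appendix B is classical [7], as is its nested use in two dimensions [8].

**Graph products.** Chalermsook, Laekhanukit and Nanongkai [9] take a lexicographic power of a graph before applying a reduction, and so obtain tight hardness for minimum consistent automata. Our first dataset applies their technique. What we add is that this power has a nearly linear-size representation by linearly separable points.

**Coding with side information.** Sending a residue and decoding to the candidate nearest the side information is a standard device [10]. We use it in our algorithm for (P2′).

## III. Notation and Problem Formulation

A dataset $\mathcal T$ is a list of $N$ points with labels $y\in\{0,1\}$; repetitions are allowed. Node $i$ observes the feature $x_i$ and sends $\mathcal E_i(x_i)$, which takes at most $2^{R_i}$ values. The preimages of these values are the *levels* of $\mathcal E_i$, and a boundary between two levels is a *cut*. A *cell* is a product of levels, one for each feature.

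The decoder maps the messages to an input of a fixed classifier. As in [1], the classifier can output either label, so a decoder is simply a choice of one label per cell. The loss $\mathcal L$ is the fraction of points of $\mathcal T$ that receive the wrong label.

Each of the following problems asks for the least integer $m=2^{R_1}$ for which $\mathcal L<p_e$ is achievable.

- **(P1′)** The points lie in $\mathbb R^2$ and $x_2$ is sent exactly ($R_2\to\infty$). Each level of $\mathcal E_1$ is a union of at most $r$ intervals, where $r<N$ is part of the input.
- **(P2′)** This is (P1′) for linearly separable data.
- **(P3′)** The points lie in $\mathbb R^2$, $R_1=R_2$, and each level is an interval. The cells therefore form a grid.
- **(P4′)** The points lie in $\mathbb R^3$ and are linearly separable, $R_1=R_2$, $R_3=0$, and each level is an interval.

We write $\mathrm{OPT}$ for this least $m$. If there is none, then $\mathrm{OPT}=\infty$, and an algorithm must report this. Zero error corresponds to $p_e=1/N$.

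In (P3′) and (P4′), let $D$ be the larger of the numbers of distinct values taken by $x_1$ and by $x_2$. Sending these features losslessly takes $D$ levels, so we call $D-\mathrm{OPT}$ the *number of levels saved*.

## IV. On the Complexity of Minimizing the Number of Levels

### A. Optimal decoder

For fixed encoders, it is best to give each cell its majority label. Hence zero error is achievable exactly when no cell contains both labels. Also, refining the cells never increases the optimal loss, since the new cells can inherit the old labels.

**Remark 1.** Only constants $p_e\in(0,1/2)$ can give hard problems. If $p_e=0$, nothing is feasible, and if $p_e>1/2$, one level suffices. If $p_e=1/2$, we need a cell with unequal label counts. This requires a location with unequal counts. Cutting just after each coordinate of the lexicographically first such location produces such a cell. So $\mathrm{OPT}\in\{1,2,\infty\}$, and the three cases are easily distinguished.

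### B. Hardness of finding an optimal quantizer

We start from the same graph problems as [1]. Let $\chi$ and $\alpha$ denote the chromatic and independence numbers. For a bipartite graph $H$, let $\beta(H)$ be the largest $t$ such that $H$ contains $K_{t,t}$.

**Fact 1.** Given $G$ and $m$, deciding whether $\chi(G)\le m$ is NP-hard [11]. For each fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with $\chi(G)\le n^\delta$ from those with $\alpha(G)\le n^\delta$ ([12], [13]; see [14, Theorem 2.5] for this form).

**Fact 2.** For bipartite graphs with $n$ vertices on each side, computing $\beta$ is NP-hard [15]. Under the Small Set Expansion Hypothesis (SSEH) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $\beta$ within $n^{1-\delta}$ for any fixed $\delta>0$ [16, Theorem 3].

**Theorem 1.** *Fix $\epsilon>0$. The following hold at zero error and for every fixed rational $p_e\in(0,1/2)$.*

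*(a) Problems (P1′)–(P4′) are NP-hard.*

*(b) Approximating $\mathrm{OPT}$ within $O(N^{1-\epsilon})$ is NP-hard for (P1′). At zero error, this also holds for (P2′).*

*(c) Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $D-\mathrm{OPT}$ within $O(N^{1/2-\epsilon})$ for (P3′) or (P4′).*

The proof, in Appendix A, constructs one dataset whose optimum is a chromatic number and another for which $D-\mathrm{OPT}=\beta(H)$. Remark 3 covers irrational thresholds.

**Remark 2.** The coloring dataset of [1] has $N=2|E|$ points, although its approximation argument counts $N=|V|$. Since $\chi(G)=O(\sqrt{|E|})$, that dataset cannot give a gap beyond $O(\sqrt N)$. The biclique argument of [1] expresses the optimum as $3n-\beta(H)$, and approximating this quantity does not approximate $\beta(H)$. Part (c) is the conclusion that such an identity supports.

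### C. Limits on the hardness of approximation

**Theorem 2.** *(a) For every rational threshold, even one given in the input, (P3′) and (P4′) have a polynomial-time $5N^{1/3}$-approximation.*

*(b) For a fixed rational $p_e\in(0,1/2)$ and a fixed integer $k>1/p_e$, (P2′) has a polynomial-time $O(N^{1-1/k})$-approximation.*

The proof is in Appendix B. By (a), NP-hardness of approximating $\mathrm{OPT}$ within $O(N^{1/2-\epsilon})$, for $\epsilon<1/6$, would give $\mathrm P=\mathrm{NP}$. The last clause of [1, Theorem 1] assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$, so it can hold only if its own hypotheses fail. By (b), the zero-error restriction for (P2′) in Theorem 1(b) cannot be removed unless $\mathrm P=\mathrm{NP}$.

## V. Conclusions

Two explicit datasets and a padding step establish all the valid clauses of the hardness theorem of [1], and polynomial-time algorithms rule out the others. We leave open the best approximation ratios for (P2′)–(P4′) at a constant error threshold.

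## Appendix A. NP-Hardness and Hardness of Approximation

We prove Theorem 1. Subsections A–C treat zero error, and Subsection D treats constant thresholds.

### A. NP-hardness of (P1′) and (P2′)

Let $G$ be a graph on $\{0,\dots,n-1\}$ with at least one edge, and fix $k\ge1$. The vertices of the *lexicographic power* $G^k$ are the words of length $k$ over $\{0,\dots,n-1\}$. Two words are adjacent if, at the first position where they differ, their letters are adjacent in $G$. We identify each word with the integer it represents in base $n$.

**The dataset.** Take any word $s$ of length less than $k$, possibly empty, and any edge $\{a,b\}$ with $a<b$. The words beginning with $sa$ are all smaller than those beginning with $sb$. Choose a rational $h$ strictly between the two groups, using a different $h$ for each triple $(s,a,b)$. For every word $w$ in either group, add the point $(w,h)$ with label $\mathbb I(w>h)$. Finally, set $r=N-1$.

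The line $x_1=x_2$ separates the labels, so this is an instance of (P2′), and hence of (P1′).

Since $x_2$ is sent exactly, only points in the same row can share a cell. Two words occur in a common row with opposite labels exactly when they are adjacent in $G^k$. So zero error is achievable exactly when $\mathcal E_1$ properly colors $G^k$.

The bound $r$ excludes no proper coloring: giving each occurring word its own interval uses at most $N$ intervals, not all of one color. Moreover, a word occurs once for each position and each neighbor of its letter at that position. Therefore

$$\mathrm{OPT}=\chi(G^k),\qquad N\le kn^{k+1}.\tag{1}$$

Taking $k=1$ proves NP-hardness, by Fact 1.

### B. NP-hardness of (P3′) and (P4′)

Let $H$ be a bipartite graph with edge set $E\subseteq\{1,\dots,n\}^2$.

**The dataset.** For $t=0,\dots,2n$, add $(t,0)$ and $(0,t)$ with label $\lceil t/2\rceil \bmod 2$. For each $(u,v)\notin E$, add $(2u-1,2v-1)$ with label 0 and $(2u,2v)$ with label 1.

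The labels along each axis read $0,1,1,0,0,\dots$. Zero error therefore forces both encoders to cut between consecutive blocks

$$\{0\},\ \{1,2\},\ \{3,4\},\ \dots,\ \{2n-1,2n\}.$$

The only remaining choice is which blocks $\{2u-1,2u\}$ to leave uncut. Let $A$ and $B$ be the sets of such indices for the two encoders, which then need $2n+1-|A|$ and $2n+1-|B|$ levels. A product of two blocks contains both labels only when it holds the pair of a non-edge $(u,v)$. That pair shares a cell exactly when $u\in A$ and $v\in B$. So zero error is achievable exactly when $A\times B\subseteq E$, and

$$\mathrm{OPT}=2n+1-\beta(H),\qquad D=2n+1,\qquad N=O(n^2).\tag{2}$$

By Fact 2, (P3′) is NP-hard. For (P4′), append the coordinate $x_3=y$ to each point. The data become linearly separable, and (2) is unchanged because $R_3=0$.

### C. Hardness of approximation

For (b), assume $\epsilon<1$, fix an integer $k\ge 3/\epsilon$, and apply Fact 1 with $\delta=1/k$.

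- Suppose $\chi(G)\le n^{1/k}$. Coloring words letter by letter gives $\chi(G^k)\le\chi(G)^k\le n$.
- Suppose $\alpha(G)\le n^{1/k}$. In an independent set of words, the letters that follow any given prefix are independent in $G$. Thus $\alpha(G^k)\le\alpha(G)^k\le n$, and $\chi(G^k)\ge n^{k-1}$.

By (1), the optima in the two cases differ by a factor of at least $n^{k-2}$. Since $(k+1)(1-\epsilon)<k-2$, we have $N^{1-\epsilon}=o(n^{k-2})$. An $O(N^{1-\epsilon})$-approximation therefore distinguishes the cases for all large $n$.

For (c), equation (2) turns an $O(N^{1/2-\epsilon})$-approximation of $D-\mathrm{OPT}$ into an $O(n^{1-2\epsilon})$-approximation of $\beta(H)$. Fact 2 excludes this.

### D. Constant thresholds

Fix a rational $p_e\in(0,1/2)$. Given a zero-error instance $\mathcal T$ with $N_0$ points, set

$$N=\Big\lceil \frac{N_0}{1-2p_e}\Big\rceil,\qquad e=\lceil p_eN\rceil-1.$$

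Then $N_0+2e\le N$. On $N$ points, $\mathcal L<p_e$ means at most $e$ errors. Add $e$ pairs of oppositely labeled points to $\mathcal T$, and repeat a point of $\mathcal T$ until the size is $N$. Keep $r$ unchanged. It remains to place the pairs.

**(P1′), (P3′) and (P4′).** Put all the pairs at the location of one point of $\mathcal T$. For (P4′), append $x_3=y$ afterwards. Each pair causes exactly one error, so there are at most $e$ errors exactly when there are none on $\mathcal T$. Thus $\mathrm{OPT}$ and $D$ are unchanged and $N=O(N_0)$, so (a)–(c) carry over.

**(P2′).** To decide whether $\chi(G)\le m$, where $m\le n$, take the dataset of Subsection A with $k=1$ and its value of $r$. Let $\mathcal T$ consist of $mr$ copies of it. Put the $j$th pair at $(-j-\frac13,-j)$ and $(-j+\frac13,-j)$, with labels 0 and 1. Each pair has its own row, and the line $x_1=x_2$ still separates the labels.

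If $\chi(G)\le m$, then $m$ levels suffice to make no error on $\mathcal T$ and at most one error per pair. If $\chi(G)>m$, every $m$-level encoder makes at least $mr$ errors on $\mathcal T$. It has at most $mr-1$ cuts, so it also errs on at least $e-(mr-1)$ pairs, for a total of more than $e$ errors. Hence $\mathrm{OPT}\le m$ exactly when $\chi(G)\le m$. This completes the proof of Theorem 1. ∎

**Remark 3.** Rationality is needed only to compute $e$, since any larger $N=O(N_0)$ would also do. For irrational $p_e$, an oracle for the problem supplies $e$. Put $j\le N/2$ points of label 1 and $N-j$ points of label 0 at the same $(x_1,x_2)$. This instance is feasible exactly when $j\le e$. For (P2′), put the two classes at two locations in one row and test whether $\mathrm{OPT}=1$. So Theorem 1 holds for every real $p_e\in(0,1/2)$ under Turing reductions.

## Appendix B. Approximation Algorithms

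We prove Theorem 2. Let $e=\lceil p_eN\rceil-1$ be the number of errors allowed. We test feasibility by giving every feature value its own level, and from now on assume that the instance is feasible. In particular, $\mathrm{OPT}\le N$.

Both algorithms use the following recursion. Suppose the interval consisting of the sorted distinct values $i+1,\dots,j$ of a feature has cost $c(i,j)$. The least cost of partitioning the first $j$ values into $t$ intervals satisfies

$$F(j,t)=\min_{i<j}\{F(i,t-1)+c(i,j)\}.\tag{3}$$

Here $F(0,0)=0$, and the other entries with $j=0$ or $t=0$ are infinite. All these values, and partitions attaining them, are computable in polynomial time.

### A. Problems (P3′) and (P4′)

In (P4′), ignore $x_3$. For each $m\le N$ we build two grids, and we return the feasible grid with the fewest levels per axis. It suffices to analyze $m=\mathrm{OPT}$.

**First grid.** Consider partitions into at most $m$ vertical strips, each divided into at most $m$ cells by its own horizontal cuts. Recursion (3) on $x_2$ gives the fewest errors for each possible strip. Recursion (3) on $x_1$ then gives the best such partition. The optimal grid is one of these partitions, so the result makes at most $e$ errors. Extending all horizontal cuts across the plane gives a feasible grid with at most $m^2$ levels per axis.

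**Second grid.** Let $s=\lceil\sqrt{N/m}\,\rceil$. On each axis, sort the $N$ coordinates with multiplicity, and cut immediately on both sides of every $s$th one. This gives at most $2N/s+1$ strips per axis. Each strip contains either a single coordinate value or fewer than $s$ points.

Superimposing an optimal grid would leave at most $e$ errors. It would split the data in fewer than $2m$ of our strips, each holding fewer than $s$ points. Cells outside those strips would be unaffected. So our grid, with majority labels, makes at most $e+2ms$ errors.

While there are more than $e$ errors, some location has a strict majority opposite to its cell's label. Otherwise the error count would equal that of the finest grid, which is at most $e$. Isolate this location with two cuts per axis and relabel it. This removes at least one error. After at most $2ms$ steps the grid is feasible, and its number of levels per axis is at most

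$$2N/s+1+4ms\le 11\sqrt{mN}.$$

The better of the two grids has ratio at most

$$\min\{m,\,11\sqrt{N/m}\}\le\big(m\cdot 121N/m\big)^{1/3}<5N^{1/3}.$$

This proves (a).

### B. Problem (P2′)

Note that $k>2$, so $\sqrt N\le N^{1-1/k}$.

**Case $r<\sqrt N$.** Use (3) to find the smallest feasible encoder whose levels are single intervals. Splitting the levels of an optimal encoder into their intervals shows that it has at most $r\cdot\mathrm{OPT}$ levels. The ratio is below $\sqrt N$.

**Case $r\ge\sqrt N$.** Replace the distinct values of $x_1$ by their ranks $j\in\{0,\dots,N-1\}$. By linear separability, each row has a half-integer $\theta$ such that its labels are constant on each side of $\theta$. Associate with each point its distance $d=|j-\theta|$ from the threshold of its row.

Let $b=\lceil N^{1/k}\rceil$. The $k$ ranges $[b^i,b^{i+1})$, $0\le i<k$, are disjoint. One of them therefore contains the distances of at most $N/k<p_eN$ points. For this $i$, encode $j$ as

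$$\big(\lfloor j/b^{i+1}\rfloor,\ j\bmod 2b^i\big).$$

This uses at most $2b^{k-1}$ levels. The decoder knows the row. It chooses an integer $j'$ nearest to $\theta$ among those with the received encoding, and outputs the label on that side of $\theta$.

- If $d\ge b^{i+1}$, then $|j'-j|<b^{i+1}\le d$, so $j'$ and $j$ lie on the same side.
- If $d<b^i$, every candidate other than $j$ is at distance at least $2b^i-d>d$ from $\theta$, so $j'=j$.

Thus errors occur only in the chosen range, and $\mathcal L<p_e$. To respect the bound $r$, give each rank its own interval and split each level into groups of at most $r$ ranks. The number of levels is then at most $2b^{k-1}+N/r=O(N^{1-1/k})$. Since $\mathrm{OPT}\ge1$, this proves (b). ∎
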